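# Beating the Square-Root Bound under Unknown Proper Partial Labeling: Tame Losses Need Almost One Score per Candidate Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The satisfiability-based (SAT) loss for partial label learning favors low-entropy predictions and comes with an error bound that is linear in the surrogate risk. We ask whether such a bound can hold for *excess* risks when classes overlap. For the SAT loss it can, provided that false labels are added exactly uniformly at a rate of at least 0.95. We then allow the labeling mechanism to range over any open set of proper (coarsened-at-random) mechanisms, however small, with $C\ge4$ classes and candidate sets of size at most $k$, where $k\ge3$. We consider all tame losses, which include every loss built from arithmetic, exponentials, logarithms and maxima. Consistency requires $C-1$ scores per input. Any excess-risk bound of better order than the square root requires as many scores as there are candidate sets of size at least three, which is $2^C-O(C^2)$ when all sets are allowed. This count is tight up to an additive $C(C+1)/2$: if singletons have probability bounded below, an explicit loss attains a linear bound.

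## 1 INTRODUCTION

An annotator who cannot identify a bird can often narrow it down to a few species. *Partial label learning* (PLL) trains a classifier from such candidate sets (Cour et al., 2011). A recent paper (Anonymous, n.d.) reads each set $s$ as a logical clause and minimizes

$$\ell^{SAT}(p)_s=-\log\Big(1-\prod_{j\in s}(1-p_j)\Big)$$

over softmax outputs $p$. It argues that this loss suits fine-grained categories because it pushes the classifier to commit to one label (its Proposition 5.3). It also states an error bound whose leading term is the SAT risk divided by $1-\gamma$, where $\gamma$ is the ambiguity degree (its Theorem 5.4).

Fine-grained categories overlap, so even the best classifier has positive SAT risk. To certify convergence to the Bayes error, one must compare the excess error with the excess surrogate risk. The log-likelihood gives a square-root comparison without knowing how the candidates were generated. Committing to one label can do better: at high ambiguity, we show that it gives a linear comparison under uniform flipping.

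*Can any loss keep this improvement when the labeling mechanism is only approximately known?* We answer this for tame losses and for mechanisms ranging over an open set of proper mechanisms, as defined in Section 3. There are $C\ge4$ classes, and the candidate sets are the $n$ nonempty sets of size at most $k$, where $k\ge3$. Our **main contributions** follow.

**Methodology.** We give a dimension lower bound that assumes neither convexity nor smoothness of the loss. If a loss beats the square root, its optimal loss vectors must track the rotation of the Bayes boundary. Repeated Lie brackets show that they must then track almost the whole distribution of candidate sets.

**Theory.** Theorem 5.4 gives the best order of an excess-risk bound for a tame loss with $m$ scores. The upper bounds assume that singletons have probability bounded below.

| Number of scores | Best bound on the excess error at excess risk $\epsilon$ |
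|---|---|
| $m\le C-2$ | does not tend to zero |
| $C-1\le m<n-\binom{C+1}{2}$ | $\Theta(\sqrt\epsilon)$ |
| $m\ge n-1$ | $O(\epsilon)$ |

With 100 classes and at most three candidates, 99 scores give the square root. Improving on it takes at least 161,700 scores, and 166,749 suffice.

**Consequences for the SAT loss.** Under exactly uniform flipping at rate $\gamma\ge0.95$, the SAT loss has a linear bound with constant $3/(1-\gamma)$ (Proposition 5.1). It is inconsistent on every neighborhood of that mechanism (Corollary 5.3). Both facts come from its preference for low entropy.

## 2 RELATED WORK

Wu et al. (2023) introduced proper partial labels as a common generalization of several generation models. The condition is known in statistics as coarsening at random (Heitjan & Rubin, 1991; Gill et al., 1997). Under it, the log-likelihood, which is the CC loss of Feng et al. (2020), can ignore the mechanism. When the mechanism is known and invertible, unbiased loss correction transfers supervised excess-risk bounds, including linear ones (Cid-Sueiro, 2012; van Rooyen & Williamson, 2018).

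Earlier square-root lower bounds restrict the shape of the loss. Frongillo & Waggoner (2021) treat smooth, locally strongly convex losses, and Bao & Takatsu (2024) treat probability estimation with proper losses. In supervised classification one can avoid the square root with polyhedral losses (Frongillo & Waggoner, 2021), and even with smooth convex ones (Cao et al., 2025). In our setting no tame shape avoids it unless the dimension is large. We borrow from Frongillo and Waggoner the idea of fixing a report and moving the distribution.

Lower bounds on the number of scores mostly concern consistency of convex losses (Ramaswamy & Agarwal, 2016; Finocchiaro et al., 2021). Without convexity, the closest work is on elicitation complexity (Frongillo & Kash, 2021), including the unbounded gap between identification and identifiable elicitation that Jia (2026) finds for central moments. Those results concern recovering a statistic at all. Ours separates recovering the Bayes label from recovering it with a better bound.

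Constraining a loss through the symmetry of second derivatives goes back to Osband's principle (see Fissler & Ziegel, 2016). Our use of iterated brackets resembles the obstruction to finite-dimensional nonlinear filters (Hazewinkel & Marcus, 1982). Our construction uses the doubly robust scores of Robins et al. (1994). As in Cao et al. (2025), its minimal risk is an entropy plus a multiple of the Bayes error, up to a constant.

## 3 PRELIMINARIES

**Partial label learning.** Fix $C\ge4$ and $3\le k\le C$. Let

$$\mathcal S=\{s\subseteq[C]:1\le|s|\le k\},\qquad n=|\mathcal S|,\qquad n_3=\sum_{i=3}^k\binom Ci=n-\binom{C+1}2 .$$

Note that $n_3\ge C$. For $a\in\mathbb R^C$ write $a(s)=\sum_{j\in s}a_j$.

A *proper mechanism* is a vector $\pi\in\mathbb R_{\ge0}^{\mathcal S}$ with $\sum_{s\ni y}\pi_s=1$ for every $y$. Given the gold label $y$, it outputs each set $s\ni y$ with probability $\pi_s$. At an input with class posterior $\eta$ in the simplex $\Delta_C$, the candidate set therefore has law

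$$P(\eta,\pi)_s=\pi_s\,\eta(s).$$

*Uniform flipping* at rate $\gamma\in(0,1)$ is the mechanism $\pi_s\propto\gamma^{|s|-1}(1-\gamma)^{C-|s|}$, with equality when $k=C$.

Throughout, $\mathcal U$ is a nonempty, relatively open set of proper mechanisms with positive entries, such that $\pi_{\{y\}}\ge\kappa>0$ for all $\pi\in\mathcal U$ and all $y$. An example is an arbitrarily small ball around uniform flipping at any rate. A loss may depend on $\mathcal U$, but not on the particular $\pi$.

**Loss function.** A *loss with $m$ scores* consists of a nonempty report set $\mathcal A\subseteq\mathbb R^m$, a map $\ell:\mathcal A\to\mathbb R^{\mathcal S}$ that is bounded below, and an arbitrary decoder $\psi:\mathcal A\to[C]$. A *softmax loss* uses the open simplex and the argmax decoder, so it has $m=C-1$.

A loss is *tame* if its graph is definable in an o-minimal expansion of the real field (van den Dries, 1998). This covers finite formulas involving arithmetic, $\exp$, $\log$, case distinctions, and infima or suprema over auxiliary variables (Wilkie, 1996). The assumption excludes devices such as space-filling curves, which would make counting scores meaningless.

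**Excess-risk bounds.** The minimal risk and the *regret* of a loss vector $v$ are

$$G(P)=\inf_{r\in\mathcal A}\langle P,\ell(r)\rangle,\qquad \rho(v,P)=\langle P,v\rangle-G(P).$$

The function $G$ is concave. A loss is *consistent on $\mathcal U$* if, for each $(\eta,\pi)\in\Delta_C\times\mathcal U$, every report of sufficiently small regret predicts a most likely label. Define

$$\Gamma(\epsilon)=\sup\Big\{\max_j\eta_j-\eta_{\psi(r)}:\ \eta\in\Delta_C,\ \pi\in\mathcal U,\ \rho(\ell(r),P(\eta,\pi))\le\epsilon\Big\}.$$

Suppose that a nondecreasing function $\zeta$ satisfies

$$\mathcal R^{01}(\psi\circ f)-\inf\mathcal R^{01}\le\zeta\big(\mathcal R^\ell(f)-\inf\mathcal R^\ell\big)\tag{1}$$

for every scoring function $f$ and every distribution with mechanism in $\mathcal U$. Here the infima are over measurable predictors. Taking a one-point input space shows that $\zeta\ge\Gamma$. Conversely, for a measurable decoder, Jensen's inequality gives (1) for every concave $\zeta\ge\Gamma$, even if the mechanism depends on the input. It thus suffices to study $\Gamma$.

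## 4 METHODOLOGY

### 4.1 PLL AS A PROBLEM WITH A CURVED BAYES BOUNDARY

The risk of a report is linear in $P$. The boundary between two Bayes decisions need not be.

**Example 4.1.** *Suppose that, with probability $a$, an annotator cannot separate labels 1 and 3 and returns both. Otherwise, and for all other labels, the annotator is exact. If $a<1$ is known, then $\eta_1=\eta_2$ is the linear condition $P_{\{1\}}=(1-a)P_{\{2\}}$. If $a$ is unknown, the condition becomes*

$$P_{\{1\}}+P_{\{1,3\}}\frac{P_{\{1\}}}{P_{\{1\}}+P_{\{3\}}}=P_{\{2\}} .$$

To describe this boundary in general, fix a positive pair $(\eta,\pi)$ and let $\mathbf 1_s\in\mathbb R^C$ be the indicator of $s$. Define $u_1,\dots,u_C\in\mathbb R^{\mathcal S}$ and the information matrix $J$ by

$$u_j(s)=\frac{\mathbb 1\{j\in s\}}{\eta(s)},\qquad J=\sum_s\frac{\pi_s}{\eta(s)}\mathbf 1_s\mathbf 1_s^\top .$$

The singletons make $J$ positive definite, and $J\eta=(1,\dots,1)^\top$. Write $a\cdot u=\sum_ja_ju_j$. For every posterior $\eta'$ and proper mechanism $\pi'$, direct substitution gives

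$$\langle P(\eta',\pi),a\cdot u\rangle=\eta'^\top Ja,\qquad \langle P(\eta,\pi'),a\cdot u\rangle=\sum_ja_j .\tag{2}$$

In particular, $\phi^j_{\eta,\pi}=(J^{-1}e_j)\cdot u$ is an unbiased estimate of the probability of class $j$ whenever the mechanism is $\pi$.

### 4.2 A LOSS THAT ALSO REPORTS THE MECHANISM

Let a report consist of a positive posterior $p$, a positive proper mechanism $\sigma$ with all $\sigma_{\{y\}}\ge\kappa$, and a label $j$. The decoder returns $j$. With $\lambda=\kappa^{C+1}/4$, set

$$\ell^{DR}(p,\sigma,j)_s=-\log\big(\sigma_s\,p(s)\big)-\lambda\,\phi^j_{p,\sigma}(s).\tag{3}$$

The pair $(p,\sigma)$ ranges over a bounded set with $(C-1)+(n-C)=n-1$ coordinates. Encoding $j$ by disjoint translates of this set gives a tame loss with $n-1$ scores.

**Remark 4.2.** *If $\pi$ is known exactly, fix any positive $p$. By (2), the $C$ loss vectors $-\phi^j_{p,\pi}$ already give a linear bound. Our lower bounds are therefore caused entirely by uncertainty about the mechanism.*

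## 5 THEORETICAL ANALYSIS

We first examine what the preference for low entropy gains and what it costs, and then turn to arbitrary tame losses. Appendix A contains all proofs.

### 5.1 A LINEAR BOUND AT HIGH LABEL AMBIGUITY

**Proposition 5.1** (Linear bound for the SAT loss). *Let $k=C$, and let $\pi$ be uniform flipping at rate $\gamma\in[0.95,1)$. For every posterior $\eta$ and softmax output $p$,*

$$\max_j\eta_j-\eta_{\psi(p)}\le\frac3{1-\gamma}\,\rho\big(\ell^{SAT}(p),P(\eta,\pi)\big).$$

At this ambiguity, every nearly optimal output gives one label more than two thirds of the mass, even when classes are tied. If that label is wrong, exchanging it with the Bayes label lowers the risk in proportion to the excess error.

### 5.2 CONSISTENT LOSSES MUST LEAVE TIES UNBROKEN

Consider the pairs at which the first two classes tie for the lead:

$$\Theta=\{(\eta,\pi)\in\Delta_C\times\mathcal U:\ \eta_1=\eta_2>\eta_j>0\text{ for all }j\ge3\}.$$

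**Proposition 5.2** (Ties remain ties). *Let $\ell$ be a tame softmax loss that equals cross entropy on singletons and is consistent on $\mathcal U$. On a nonempty open subset of $\Theta$, every risk-minimizing sequence of outputs converges to a vector $p^*$ with $p_1^*=p_2^*=\max_jp^*_j$.*

**Corollary 5.3.** *In the setting of Proposition 5.1, the SAT loss is inconsistent on every $\mathcal U$ that contains $\pi$.*

### 5.3 ERROR BOUNDS WITH ANY TAME LOSS

**Theorem 5.4** (Scores and excess-risk bounds). *Let $C\ge4$ and $3\le k\le C$, and let $\mathcal U$ be as in Section 3.*

*(a) No tame loss with $m\le C-2$ scores is consistent on $\mathcal U$.*

*(b) For every tame loss with $m<n_3$ scores there is $c>0$ such that $\Gamma(\epsilon)\ge c\sqrt\epsilon$ for all sufficiently small $\epsilon>0$.*

*(c) The CC loss $-\log p(s)$ has $C-1$ scores and satisfies $\Gamma(\epsilon)\le2\sqrt{\epsilon/\kappa}$.*

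*(d) The loss (3) has $n-1$ scores and satisfies $\Gamma(\epsilon)\le4\kappa^{-C-1}\epsilon$.*

*Proof sketch for (b).* Suppose that one loss vector stays optimal along a segment of the Bayes boundary while the normal to the boundary rotates. Convexity then produces distributions at distance of order $\delta$ from the boundary, on either side, where this vector has regret $O(\delta^2)$. To avoid this, the optimal vector must change whenever the normal does. The directions in which it changes are closed under Lie brackets, and each bracket raises their degree as polynomials in $u_1,\dots,u_C$. Together with the quadratic polynomials, they end up spanning $\mathbb R^{\mathcal S}$.

**Remark 5.5.** *The constant in (b) depends on the loss and on $\mathcal U$. The theorem concerns inequalities of the form (1) for a single loss, and its hard distributions have overlapping classes. It is not a sample complexity bound, and it does not cover procedures that estimate the mechanism first and then freeze it.*

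## 6 CONCLUSIONS

At high ambiguity, the SAT loss turns its preference for low entropy into a linear excess-risk bound under exactly uniform flipping. Once the proper mechanism is uncertain, no tame redesign of a softmax loss improves on the square-root order of the log-likelihood. Doing so takes almost one score per candidate set. The range $n_3\le m\le n-2$ and the case $k=2$ remain open.

## A PROOFS

### A.1 Optimal vectors and the Bayes boundary

Shrinking $\mathcal U$ preserves consistency and does not increase $\Gamma$. In A.1–A.4 we therefore take $\mathcal U$ to be an open ball, and we fix a tame loss with $m$ scores.

We use the following standard facts on definable sets and maps (van den Dries, 1998, Chapters 4, 6 and 7).

1. Images and closures do not increase dimension, and $\dim(\overline A\setminus A)<\dim A$ for nonempty $A$. A dense definable subset of an open set contains a dense open set.
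2. A definable family of nonempty sets has a definable selection.
3. For each finite $r$, a definable map on an open set is $C^r$ on a dense open subset. There, the rank of its differential is at most the dimension of its image.

Let $\mathcal L$ be the closure of $\ell(\mathcal A)$, so that $\dim\mathcal L\le m$. Call $v\in\mathcal L$ *optimal at $P$* if $\rho(v,P)=0$. Such a vector exists for every positive $P$, since $\mathcal L$ is closed and bounded below. Choose a definable map $g:\Theta\to\mathcal L$ with $g(\theta)$ optimal at $P(\theta)$. It is $C^3$ on a dense open set $\Theta_0$, where its differential has rank at most $m$.

We write $Zf$ for the derivative of $f$ along a vector or vector field $Z$. For any direction $Z$ in the space of posteriors and proper mechanisms, (2) gives

$$\langle ZP,a\cdot u\rangle=(Z\eta)^\top Ja.\tag{4}$$

Thus $ZP=0$ forces $Z\eta=0$ and then $Z\pi=0$. Both spaces have dimension $n-1$, so $(\eta,\pi)\mapsto P$ is a local diffeomorphism from positive pairs to the simplex on $\mathcal S$.

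Put $\beta=J^{-1}(e_1-e_2)$ and $\phi=\beta\cdot u$. Then

$$\langle P,\phi\rangle=\eta_1-\eta_2,\qquad\langle ZP,\phi\rangle=Z(\eta_1-\eta_2).\tag{5}$$

So $\phi$ is a normal to the boundary $P(\Theta)$.

The set $\Theta$ is open in an affine space, whose direction space $T$ has dimension $n-2$. All objects below are functions of $\theta\in\Theta$. Products in $\mathbb R^{\mathcal S}$ are coordinatewise, and a product of subspaces means the span of the products.

Let $\mathcal F_i$ be the span of the monomials of degree $i$ in $u_1,\dots,u_C$. Since $\eta\cdot u=\mathbf 1$, these spaces are nested. We have $\dim\mathcal F_1=C$ and $\dim\mathcal F_2\le\binom{C+1}2$. For $Z\in T$ put $\bar Z=(Z\eta)\cdot u$, and define

$$V=\operatorname{span}\{u_1+u_2,u_3,\dots,u_C\}=\operatorname{span}\{\mathbf 1,u_3,\dots,u_C\}=\mathbb R\mathbf 1+\{\bar Z:Z\in T\}.$$

For a constant $W\in T$, differentiation gives

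$$Zu_j=-\bar Zu_j,\qquad W\phi=(W\beta)\cdot u-\phi\bar W,\qquad Z(W\phi)\in2\phi\bar Z\bar W+\mathcal F_2 .\tag{6}$$

For a subspace $K\subseteq T$, let $K^\circ=\{v\in\mathbb R^{\mathcal S}:\langle ZP,v\rangle=0\text{ for all }Z\in K\}$. Let $K_1=\{Z\in T:Z\eta=0\}$ be the directions that change only the mechanism. By (4), (5) and a dimension count,

$$T^\circ=\operatorname{span}\{\mathbf 1,\phi\},\qquad K_1^\circ=\mathcal F_1 .$$

Define $B(Z,W)=\langle ZP,W\phi\rangle$ on $T$. Differentiating $\langle ZP,\phi\rangle=0$ shows that $B(Z,W)=-\langle WZP,\phi\rangle$, so $B$ is symmetric. The changes of mechanism that do not rotate the normal form the subspace

$$K_2=K_1\cap\ker B=\{Z\in K_1:Z\phi\in T^\circ\}.$$

By the symmetry of $B$,

$$K_2^\circ=\mathcal F_1+\{W\phi:W\in T\}.\tag{7}$$

**Lemma A.1.** *We have $\{Z\phi:Z\in K_1\}+\mathbb R\mathbf 1=\mathcal F_1$. Consequently $K_2$ has codimension $C-2$ in $K_1$, and $\operatorname{rank}B\ge2(C-2)$.*

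*Proof.* For $Z\in K_1$ we have $Z\phi=(Z\beta)\cdot u$ and $J\,Z\beta=-(ZJ)\beta$. Put $b_j=\beta_j/\eta_j$. Take the direction $Z$ that raises $\pi_{\{i,j\}}$ and lowers $\pi_{\{i\}}$ and $\pi_{\{j\}}$, all at unit rate. Then

$$(ZJ)\beta=\frac{b_j-b_i}{\eta_i+\eta_j}\,(\eta_je_i-\eta_ie_j).$$

The vector $b$ is not constant, because $J\beta=e_1-e_2$ is not a multiple of $J\eta$. Hence the pairs with $b_i\ne b_j$ form a connected graph on $[C]$, and the displayed vectors span $\eta^\perp$. Since $J\eta\notin\eta^\perp$, the vectors $Z\beta$ together with $\eta$ span $\mathbb R^C$. This proves the first claim.

It follows that $Z\mapsto Z\phi$ maps $K_1$ onto $\mathcal F_1/T^\circ$ with kernel $K_2$, which gives the codimension. In a basis of $T$ extending one of $K_1$, the matrix of $B$ has a zero block on $K_1\times K_1$ and two off-diagonal blocks of rank $C-2$. This gives the rank bound. ∎

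### A.2 The main lemma

Call $\theta\in\Theta_0$ *flat* if there is $Z\in K_1\setminus K_2$ such that $t\mapsto G(P(\theta+tZ))$ is affine near $0$.

**Lemma A.2.** *If $m<n_3$, the flat points are dense in $\Theta$.*

*Proof.* Suppose that an open ball $\Omega\subseteq\Theta_0$ contains no flat point. The rank of a continuous matrix function is locally constant on a dense open set. We may therefore shrink $\Omega$ so that $\mathcal F_2$ and the spaces $N,\mathcal E,\mathcal D$ defined below have constant dimension. They are then $C^1$ vector bundles, and any $C^1$ section can be written with $C^1$ coefficients in a $C^1$ spanning family. All sections and vector fields below are $C^1$.

**Step 1: a positive semidefinite form.** The function $\theta'\mapsto\langle P(\theta),g(\theta')\rangle$ is minimized at $\theta'=\theta$. Hence $\langle P,Wg\rangle=0$ for all $W\in T$. Differentiating this identity gives

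$$Q_0(Z,W):=-\langle ZP,Wg\rangle=\langle P,ZWg\rangle .$$

The right side is the Hessian at a minimum, so $Q_0$ is symmetric and positive semidefinite.

Put $h_s=g_s-\log\eta(s)$, so that $Wh=Wg-\bar W$. By (4),

$$Q(Z,W):=-\langle ZP,Wh\rangle=Q_0(Z,W)+(Z\eta)^\top J\,(W\eta).$$

Thus $Q$ is positive semidefinite, with kernel $N=\{Z\in K_1:Q_0(Z,Z)=0\}$.

Fix $\eta$ and consider the concave function $\pi\mapsto G(P(\eta,\pi))$. Its derivative along $Z\in K_1$ is $\langle ZP,g\rangle$. Since $P$ is linear in $\pi$, its Hessian is $-Q_0|_{K_1}$, whose kernel is $N$. By the constant rank theorem, the level set of its gradient through $\theta$ is a submanifold with tangent space $N$. By concavity, this level set is convex and the function is affine on it. It therefore contains a neighborhood of $\theta$ in $\theta+N$. As $\theta$ is not flat, we conclude that

$$N\subseteq K_2 .$$

**Step 2: brackets.** Let $\mathcal E=N^\circ$ and $\mathcal D=\mathcal E+\mathcal F_2$. By Step 1 and (7), $\mathcal E$ contains every $W\phi$.

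A vector $\xi$ lies in $\mathcal E$ exactly when the functional $W\mapsto\langle WP,\xi\rangle$ vanishes on $\ker Q$. This means that it equals $-Q(\cdot,Z)$ for some $Z$. Hence

$$\mathcal E=\{Zh:Z\in T\}+T^\circ,\qquad\mathcal D=\{Zg:Z\in T\}+\mathcal F_2 .\tag{8}$$

Write a section of $\mathcal E$ as $\xi=Zh+a\mathbf 1+b\phi$, with a vector field $Z$ and scalar functions $a,b$. For any vector field $X$,

$$X\xi=Z(Xh)+[X,Z]h+(Xa)\mathbf 1+(Xb)\phi+b\,X\phi\ \in\ Z(Xh)+\mathcal E .$$

Call $X$ *admissible* if all first derivatives of $Xh$ lie in $\mathcal D$. We have shown that an admissible field maps sections of $\mathcal E$ into $\mathcal D$.

We obtain such fields by projection. The form $Q$ is positive definite on $T/N$, and $N\subseteq K_i$ for $i=1,2$. So for each $W\in T$ there is a vector field $W^{(i)}\in W+K_i$ that is $Q$-orthogonal to $K_i$. Equivalently,

$$W^{(i)}h\in K_i^\circ .$$

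**Step 3: $\phi V^2\subseteq\mathcal D$.** Let $W\in T$ and $X=W^{(1)}$. Then $\bar X=\bar W$, and $Xh$ is a section of $\mathcal F_1$. By (6) its derivatives lie in $\mathcal F_2$, so $X$ is admissible.

Apply $X$ to the section $W'\phi$ of $\mathcal E$, for a constant $W'\in T$. By (6), $\phi\bar W\bar W'\in\mathcal D$. Since also $\phi V\subseteq\mathcal F_2$, we get $\phi V^2\subseteq\mathcal D$.

**Step 4: $\mathcal F_1V^2\subseteq\mathcal D$.** Let $W\in K_1$ and $Y=W^{(2)}$. By (7), $Yh$ is a combination of the sections $u_j$ and $W'\phi$. By (6) and Step 3, these sections and their derivatives lie in $\mathcal D$. So $Y$ is admissible.

Moreover $Y\eta=0$, so $Yu_j=0$ and $Y$ maps sections of $\mathcal F_2$ into $\mathcal F_2$. Hence $Y$ maps all sections of $\mathcal D$ into $\mathcal D$. Apply it to $\phi vv'$, where $v,v'\in\{u_1+u_2,u_3,\dots,u_C\}$. This gives $(Y\phi)V^2\subseteq\mathcal D$.

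Now $Y\phi\in W\phi+T^\circ$, and $T^\circ V^2\subseteq\mathcal D$ by Step 3. Letting $W$ range over $K_1$, Lemma A.1 gives $\mathcal F_1V^2\subseteq\mathcal D$.

**Step 5: $\mathcal F_3\subseteq\mathcal D$.** Put $u_\pm=u_1\pm u_2$, so that $\mathcal F_1=V+\mathbb Ru_-$. At any set $s$, all nonzero values $u_j(s)$ are equal. It follows that

$$u_-^3=u_-u_+^2,\qquad u_-^2u_j=u_ju_+(2u_j-u_+)\quad(j\ge3).\tag{9}$$

Since $\mathbf 1,u_3,\dots,u_C$ span $V$, the second identity gives $u_-^2V\subseteq\mathcal F_2+V^3$. Therefore

$$\mathcal F_3=\mathcal F_1V^2+u_-^2V+\mathbb Ru_-^3\subseteq\mathcal F_1V^2+\mathcal F_2\subseteq\mathcal D .$$

**Step 6: all degrees.** A field $X=W^{(1)}$ maps sections of $\mathcal E$ into $\mathcal D$, and sections of $\mathcal F_2$ into $\mathcal F_3\subseteq\mathcal D$. So it maps all sections of $\mathcal D$ into $\mathcal D$.

Suppose that $\mathcal F_i\subseteq\mathcal D$ throughout $\Omega$, for some $i\ge3$. Each monomial $\mu$ of degree $i$ then satisfies $X\mu=-i\bar W\mu\in\mathcal D$, so $V\mathcal F_i\subseteq\mathcal D$. The first identity in (9) gives

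$$\mathcal F_{i+1}=V\mathcal F_i+\mathbb Ru_-^{i+1}=V\mathcal F_i .$$

By induction, $\mathcal D$ contains every $\mathcal F_i$.

The points $(u_1(s),\dots,u_C(s))$, for $s\in\mathcal S$, have distinct supports. Polynomial interpolation thus gives $\mathcal F_i=\mathbb R^{\mathcal S}$ for large $i$. By (8), $n\le m+\binom{C+1}2$, which contradicts $m<n_3$. ∎

We record one property of a flat point $\theta$ with direction $Z$. If $v$ is optimal at $P(\theta)$, then $\rho(v,P(\theta+tZ))$ is affine and nonnegative near $t=0$, and it vanishes at $0$. Hence

$$v\text{ is optimal at }P(\theta+tZ)\text{ for all sufficiently small }|t|.\tag{10}$$

### A.3 Proof of Theorem 5.4(b)

Take a flat point $\theta$ with direction $Z$, and put $v=g(\theta)$. Since $Z\notin K_2$, there is $W\in T$ with $B(W,Z)\ne0$. Let $w$ be the value of $WP$ at $\theta$. The function $t\mapsto\langle w,\phi(\theta+tZ)\rangle$ has nonzero derivative at $0$. So we can fix a small $t$ such that (10) applies to $2t$ and

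$$\alpha:=\langle w,\phi(\theta+tZ)\rangle\ne0 .$$

Since $P$ is affine along $Z$,

$$P^\delta:=\tfrac12P(\theta+\delta W)+\tfrac12P(\theta+2tZ)=P(\theta+tZ)+\tfrac\delta2w+O(\delta^2).$$

The function $\delta\mapsto\rho(v,P(\theta+\delta W))$ is $C^2$, nonnegative and zero at $0$, so it is $O(\delta^2)$. Regret is convex in $P$, and so (10) gives $\rho(v,P^\delta)=O(\delta^2)$.

By the local diffeomorphism and (5), for small $|\delta|$ we can write $P^\delta=P(\eta^\delta,\pi^\delta)$ with $\pi^\delta\in\mathcal U$ and

$$\eta_1^\delta-\eta_2^\delta=\alpha\delta/2+O(\delta^2).$$

Since $v\in\mathcal L$, it is a limit of loss vectors of reports that all predict the same label $j$. If $j\in\{1,2\}$, choose the sign of $\delta$ that favors the other label. If $j\ge3$, either sign will do. For small $|\delta|$, predicting $j$ has excess error at least $|\alpha\delta|/4$.

A report predicting $j$ whose loss vector is close enough to $v$ has regret at most $A\delta^2$ at $P^\delta$, for a constant $A>0$. Hence $\Gamma(A\delta^2)\ge|\alpha\delta|/4$ for all small $|\delta|$. ∎

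### A.4 Proofs of Proposition 5.2 and Theorem 5.4(a)

**Lemma A.3.** *Let $m<n_3$, and let the loss be consistent on $\mathcal U$. On a dense open subset of $\Theta$, the vector $g(\theta)$ is the only optimal vector at $P(\theta)$. It is a limit of loss vectors of reports predicting 1, and also of reports predicting 2.*

*Proof.* Let $\theta$ be flat with direction $Z$, and let $v,v'$ be optimal at $P(\theta)$. By (10), both are optimal at $P(\theta+tZ)$. Their regrets are differentiable on $\Theta_0$, so these regrets and their derivatives vanish at $\theta+tZ$. At that point, $v-v'$ thus lies in $T^\circ$ and is orthogonal to $P$. By (5), it is a multiple of $\phi(\theta+tZ)$.

If $v\ne v'$, then $\phi(\theta+tZ)$ stays on a fixed line, which contradicts $Z\notin K_2$. So uniqueness holds on a dense set. The set where it holds is definable, and hence contains a dense open set.

At a point $(\eta,\pi)$ of this set, take positive posteriors $\eta^i\to\eta$ with unique most likely label 1, and put $P^i=P(\eta^i,\pi)$. By consistency there are reports $r_i$ that predict 1 and have $\rho(\ell(r_i),P^i)\to0$. The vectors $\ell(r_i)$ are bounded, because $P(\theta)$ is positive and the loss is bounded below. The concave function $G$ is continuous near $P(\theta)$, so each limit point is optimal there and equals $g(\theta)$. The same argument applies to label 2. ∎

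*Proof of Proposition 5.2.* Here $m=C-1<n_3$. At the points of Lemma A.3, the loss vectors of any minimizing sequence converge to $g(\theta)$. Since $\ell(p)_{\{j\}}=-\log p_j$, the outputs converge to the vector $p_j^*=\exp(-g(\theta)_{\{j\}})$. This vector is a limit of outputs with argmax 1, and also of outputs with argmax 2. ∎

*Proof of Theorem 5.4(a).* Suppose that the loss is consistent and $m\le C-2$. Choose a ball $\Omega\subseteq\Theta_0$ on which Lemma A.3 holds and $dg$ has constant rank. Consistency and that lemma imply:

$(*)$ If $\theta\in\Omega$ and $g(\theta)$ is optimal at $P(\eta',\pi')$ with $\pi'\in\mathcal U$, then $\eta'_1=\eta'_2$.

Let $Z\in\ker dg(\theta)$, and take a $C^2$ curve $\theta_t$ in the level set of $g$, starting at $\theta$ with velocity $Z$. By convexity of regret, $g(\theta)$ is optimal on the segment from $P(\theta)$ to $P(\theta_t)$. By $(*)$ and the local diffeomorphism, this segment lies in the boundary near $P(\theta)$. Then (5) gives

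$$\langle P(\theta_t)-P(\theta),\phi(\theta)\rangle=0 .$$

Differentiating twice at $t=0$ gives $B(Z,Z)=0$. So the symmetric form $B$ vanishes on $\ker dg$, which implies $\operatorname{rank}B\le2\operatorname{rank}dg$. By Lemma A.1, the set $A=g(\Omega)$ has dimension at least $C-2$.

Now take vectors optimal at the laws $P^i$ from the proof of Lemma A.3. They converge to $g(\theta)$, and by $(*)$ they lie outside $A$. Hence $A\subseteq\overline{A'}\setminus A'$ for $A'=\mathcal L\setminus A$. This gives $C-2\le\dim A<\dim A'\le m$, a contradiction. ∎

### A.5 Proof of Theorem 5.4(c) and (d)

Let $P=P(\eta,\pi)$, and let $(p,\sigma)$ be as in Section 4.2. Put

$$d_s=\big|\sqrt{\eta(s)}-\sqrt{p(s)}\big|,\qquad H^2=\sum_yd_{\{y\}}^2 .$$

The divergence $\mathrm{KL}(P\|P(p,\sigma))$ splits as $D_1+D_2$, with the terms below. Since $\mathrm{KL}(a\|b)\ge\sum_s(\sqrt{a_s}-\sqrt{b_s})^2$,

$$D_1:=\mathrm{KL}(P\|P(\eta,\sigma))\ge\sum_s\eta(s)(\sqrt{\pi_s}-\sqrt{\sigma_s})^2,\qquad D_2:=\mathrm{KL}(P\|P(p,\pi))\ge\kappa H^2 .$$

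*Part (c).* The regret of the CC loss at $p$ is $D_2$. Its excess error is at most $\|\eta-p\|_1\le2H\le2\sqrt{D_2/\kappa}$.

*Part (d).* Compute $J$ and $\phi^j$ at $(p,\sigma)$. The matrix $M=J\operatorname{diag}(p)$ is row-stochastic, so its cofactors are at most 1 in absolute value by Hadamard's inequality. Also $\det M\ge\kappa^C$, because $J\succeq\kappa\operatorname{diag}(p)^{-1}$. Each $\phi^j(s)$ is a weighted average of entries of $M^{-1}e_j$. Hence $|\phi^j(s)|\le\kappa^{-C}$, and in particular (3) is bounded below.

The two identities in (2) give

$$\langle P,\phi^j\rangle-\eta_j=\sum_s(\pi_s-\sigma_s)\big(\eta(s)-p(s)\big)\phi^j(s).$$

The triangle inequality gives $d_s^2\le\sum_{y\in s}d_{\{y\}}^2$, and hence $\sum_s(\pi_s+\sigma_s)d_s^2\le2H^2$. Using $|\eta(s)-p(s)|\le2d_s\sqrt{\eta(s)}+d_s^2$ and Cauchy–Schwarz,

$$\sum_s|\pi_s-\sigma_s|\,|\eta(s)-p(s)|\le4H\sqrt{D_1}+2H^2\le2D_1+4H^2\le\frac4\kappa(D_1+D_2).$$

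Thus $\lambda\,|\langle P,\phi^j\rangle-\eta_j|\le D_1+D_2$. Writing $\operatorname{Ent}$ for Shannon entropy,

$$\langle P,\ell^{DR}(p,\sigma,j)\rangle=\operatorname{Ent}(P)+D_1+D_2-\lambda\langle P,\phi^j\rangle\ge\operatorname{Ent}(P)-\lambda\eta_j .$$

Taking $\sigma=\pi$, $p\to\eta$ and a most likely label shows that $G(P)\le\operatorname{Ent}(P)-\lambda\max_i\eta_i$. So every report predicting $j$ has regret at least $\lambda(\max_i\eta_i-\eta_j)$. ∎

### A.6 Proofs of Proposition 5.1 and Corollary 5.3

*Outputs with $\max_jp_j\le2/3$.* On this polytope, the concave function $\sum_j\log(1-p_j)$ is minimized at a vertex. The vertices are the permutations of $(2/3,1/3,0,\dots,0)$. Hence $\prod_j(1-p_j)\ge2/9$, and every entry of $\ell^{SAT}(p)$ is at least $\log(9/7)>0.25$.

Compare this with $p^0=(1-t,\frac t{C-1},\dots,\frac t{C-1})$, where $t=0.05$. If $1\in S$, its loss is at most $-\log(1-t)$. Otherwise,

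$$1-\prod_{j\in S}(1-p_j^0)\ge1-e^{-t|S|/(C-1)}\ge(1-e^{-t})\frac{|S|}{C-1}.$$

The event $1\notin S$ has probability at most $1-\gamma$. Given this event, $|S|$ is distributed as $1+\mathrm{Bin}(C-2,\gamma)$, so $\mathbb E[(C-1)/|S|]\le1/\gamma$. By Jensen's inequality, the risk of $p^0$ is at most

$$-\log(1-t)+(1-\gamma)\log\frac1{\gamma(1-e^{-t})}<0.21 .$$

So the regret of $p$ exceeds $0.04\ge(1-\gamma)/3$. Since the excess error is at most 1, the bound holds in this case.

*Outputs with some $p_i>2/3$.* Let $j$ be a most likely label. We may assume that $j\ne i$. For $A\subseteq[C]\setminus\{i,j\}$ put $w_A=\gamma^{|A|}(1-\gamma)^{C-2-|A|}$. These weights sum to one. Exchanging $p_i$ and $p_j$ lowers the risk by

$$(1-\gamma)(\eta_j-\eta_i)\sum_Aw_A\big(\ell^{SAT}(p)_{A\cup\{j\}}-\ell^{SAT}(p)_{A\cup\{i\}}\big).$$

The logarithm has slope at least 1 on $(0,1]$, so each difference is at least

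$$(p_i-p_j)\prod_{l\in A}(1-p_l)\ge(p_i-p_j)(p_i+p_j)\ge2p_i-1>\tfrac13 .$$

This proves Proposition 5.1.

Finally, by continuity, the risk of $p^0$ stays below $0.22$ for all posteriors and all mechanisms in a small ball $\mathcal U'\subseteq\mathcal U$ around uniform flipping. On that ball, every minimizing sequence eventually has $\max_jp_j>2/3$. If the SAT loss were consistent on $\mathcal U'$, this would contradict Proposition 5.2. This proves Corollary 5.3. ∎
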